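# The Memory of the Minimizer in Discounted Stochastic Games with Payoffs Unbounded Below: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a discounted zero-sum stochastic game with semicontinuous data and payoffs majorized by a weight function $\omega$. The minimizer is known to have $\varepsilon$-optimal strategies that depend on the initial and the current state. We determine how much he must remember, in the worst case, if one strategy is to serve all initial states. We construct two games of perfect information with finite value $V$ in which no finite bound on the number of memory states that depends only on the stage is enough. Even with $o(\ln|V(x)|)$ memory states at the current state $x$, a strategy secures almost nothing from some initial states with arbitrarily large $|V|$. One game has countably many states, and the other has finite action sets. The logarithmic order is exact: $\lceil c_t\ln(1+\omega(x)+|V(x)|)\rceil$ memory states at stage $t$ suffice for the whole class if and only if $\sum_t1/c_t<\infty$. Two memory states suffice if the state space is locally compact, the minimizer's action sets are compact and vary continuously, and $V$ is finite and continuous.

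**Keywords** Zero-sum stochastic games · Unbounded payoffs · Semi-stationary strategies · Memory · Ramsey theory

## 1 Introduction

This paper concerns the information that a player must carry from one stage of a discounted stochastic game to the next. In the finite games of Shapley [13] he needs none, because stationary optimal strategies exist. Under compactness and continuity conditions, the same is true when the absolute value of the payoff is dominated by a suitable weight function; see Couwenbergh [3]. Jaśkiewicz and Nowak [6] showed that a majorant for the positive part of the payoff is enough to obtain a value. This extension covers logarithmic utilities, but it treats the players differently. The maximizer keeps a stationary optimal strategy. The minimizer is given a *semi-stationary* $\varepsilon$-optimal strategy: he selects a truncation level according to the initial state and retains this unbounded integer forever.

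How far can the last assertion be improved? Stationarity is too much to ask. Ornstein's theorem [10] on uniformly good stationary strategies does not extend to positive stochastic games, as Nowak and Raghavan [9] showed. On the other hand, Kiefer, Mayr, Shirmohammadi and Totzke [8] proved that one bit of memory restores uniform $\varepsilon$-optimality in countable reachability games with finite action sets. For finite games with average payoffs, Hansen, Ibsen-Jensen and Neyman [5] obtained good strategies whose memory grows slowly with the stage. One might therefore expect that in the model of [6] a clock and finitely many memory states at each stage would do, provided their number grows fast enough.

We show that no rate of growth is enough. The necessary memory is governed by the value at the current state, and its order is $\ln|V(x)|$ states. Below this order a strategy can be worthless: in two fixed games, for every integer $L\ge1$ and every $\varepsilon>0$, it fails to secure more than $\varepsilon$ from some state at which the minimizer could secure $L$. Private randomization does not help. Both games have perfect information, continuous nonpositive payoffs and finite values. From each single initial state the minimizer even has a pure stationary optimal strategy. We also prove a matching upper bound for the general model, including the exact dependence on the stage.

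Sections 2 and 3 contain the tools and the model. The two games and the lower bound are in Sect. 4, and the upper bound is in Sect. 5. In Sect. 6 we adapt the one-bit method of [8] to locally compact games with a continuous value. This identifies the features of our examples that cannot be removed together.

## 2 Preliminaries

We write $N=\{1,2,\dots\}$ and $N_0=N\cup\{0\}$, and we put $1/\infty=0$. A Borel space is a nonempty Borel subset of a Polish space. Semicontinuity of set-valued mappings is understood as in Berge [1]. We use Dini's theorem in the following form: upper semicontinuous real functions that decrease pointwise to zero on a compact space do so uniformly.

Let $\Xi$ be the set of strictly increasing sequences $\xi=(\xi_0,\xi_1,\dots)$ in $N$. It is a Polish space in the product topology. We identify its elements with the infinite subsets of $N$. The two parts of the next lemma are due to Ramsey [11] and to Galvin and Prikry [4], respectively.

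**Lemma 1** *Let $H\subset N$ be infinite.*

(i) *If $n\in N$ and the $n$-element subsets of $H$ are colored with finitely many colors, then there is an infinite $H'\subset H$ all of whose $n$-element subsets have the same color.*

(ii) *If the infinite subsets of $H$ are colored by a Borel mapping with finitely many values, then there is an infinite $H'\subset H$ all of whose infinite subsets have the same color.*

## 3 Discounted Games and Strategies with Memory

A game has a Borel state space $X$, Borel action spaces $A$ and $B$, and nonempty sets of available actions $A(x)\subset A$ and $B(x)\subset B$ with Borel graphs. Let
$$K=\{(x,a,b):a\in A(x),\ b\in B(x)\}.$$
The remaining data are a payoff $u:K\to[-\infty,\infty)$, a transition probability $q$ from $K$ to $X$, and a discount factor $\beta\in(0,1)$. Player 1 (she) maximizes and player 2 (he) minimizes. We work throughout under the following assumptions.

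**(C1)** The mapping $x\mapsto A(x)$ is upper semicontinuous and has compact values.

**(C2)** The mapping $x\mapsto B(x)$ is lower semicontinuous. Either its values are $\sigma$-compact, or they are closed and $B$ is Polish.

**(W)** The function $u$ is upper semicontinuous, and $q$ is weakly continuous.

**(M)** There are a continuous function $\omega:X\to[1,\infty)$ and constants $d,\alpha>0$ with $\alpha\beta<1$ such that, on $K$,
$$u(x,a,b)\le d\omega(x),\qquad \int_X\omega(y)q(dy|x,a,b)\le\alpha\omega(x).$$
The last integral is continuous on $K$.

These are the conditions of [6, Theorem 2], together with the alternative in (C2), which is required by the selection lemma used in its proof. For Borel behavior strategies $\pi$ and $\gamma$, let
$$J(x,\pi,\gamma)=E_x^{\pi\gamma}\sum_{t=0}^\infty\beta^tu(x_t,a_t,b_t).$$
Put $u_k=\max\{u,-k\}$ for $k\in N$. We need the following facts from [6, Theorem 2 and its proof].

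**Lemma 2** *The game has a value $V:X\to[-\infty,\infty)$. The game with payoff $u_k$ has a real-valued upper semicontinuous value $V_k$, and $V_k\downarrow V$. For every $k\in N$ and $\eta>0$ there is a randomized stationary strategy $g_k$ of player 2 such that, for all $x\in X$ and $a\in A(x)$,*
$$\int_B\Big[u_k(x,a,b)+\beta\int_XV_k(y)q(dy|x,a,b)\Big]g_k(db|x)\le V_k(x)+\eta.\tag{1}$$

A strategy $\gamma$ is *$\varepsilon$-optimal* if $\sup_\pi J(x,\pi,\gamma)\le V(x)+\varepsilon$ at every state with $V(x)>-\infty$, and $\sup_\pi J(x,\pi,\gamma)<-1/\varepsilon$ at every other state.

We model memory as in [5, 8], except that its size may also depend on the current state. Let $M_t:X\to N\cup\{\infty\}$, $t\in N_0$, be Borel functions. A *strategy with memory $(M_t)$* maintains a memory state $\iota_t\in N$ with $\iota_t\le M_t(x_t)$. It consists of Borel kernels that generate

- the first memory state $\iota_0$ from $x_0$;
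- the action $b_t$ from $(t,x_t,\iota_t)$;
- the next memory state $\iota_{t+1}$ from $(t,x_t,\iota_t,a_t,b_t,x_{t+1})$.

Player 1 does not observe the memory states. The payoff $J$ and $\varepsilon$-optimality are defined as before. The case $M_t\equiv1$ gives the Markov strategies. The semi-stationary strategy of [6] stores an index $k$ and corresponds to $M_t\equiv\infty$.

We measure the size of a state by
$$s(x)=\omega(x)+|V(x)|\in[1,\infty].$$

## 4 Two Games in Which Sublogarithmic Memory Is Worthless

In both games player 2 holds a bond issued by player 1. Before it matures, she may expose it to default, provided that she raises its face value enough to compensate him. She may also offer other bonds in exchange. A holder who remembers which bond is his can ignore these offers. We shall see that a holder with too little memory either postpones repayment forever or trades down until little is left.

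Let $D=\{(w,n)\in N^2:w\le n\}$. An element of $D$ is a *bond* with *face value* $w$ and *maturity* $n$. Let $\bar D=D\cup\{o\}$ be the one-point compactification of the discrete space $D$, and give $o$ face value zero. We write $w(b)$ for the face value of $b\in\bar D$.

A *menu* is a set $F\subset D$, possibly empty, such that $|F|\le n$ for every $(w,n)\in F$. The family $\mathcal F$ of menus is a version of the Schreier family [12]. Every menu is finite, so $\mathcal F$ is countable. A set that is not a menu has a finite subset that is not a menu. Hence $\mathcal F$ is closed in $\{0,1\}^D$, and therefore compact.

**Example 1** (Countably many states) Let $X$ be the topological sum of a point $*$ and the compact spaces $\{t\}\times\mathcal F$ and $\{t\}\times\bar D$, $t\in N_0$. Put $A=[0,1]\times\mathcal F$ and $B=\bar D$. We call the action $(0,\emptyset)$ *closing*.

(a) In a state $(t,F)$, player 1 has only the action $(0,\emptyset)$, which has no effect there. Player 2 chooses $b\in F\cup\{o\}$, and the next state is $(t+1,b)$.

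(b) In a state $(t,b)$, player 2 has only the action $o$. An action $(p,F)$ of player 1 leads to $(t+1,F)$ with probability $p$, and to $*$ otherwise. Her available actions are as follows.

- If $b=(w,n)$ and $n>t$, she may choose any $(p,F)$ such that $F$ contains a bond $(w',n)$ with $pw'\ge w$. In particular, she may *wait*, that is, choose $(1,\{b\})$.
- If $b=(w,n)$ and $n\le t$, she must close. The bond is then *redeemed*, and the payoff is $u=-\beta^{-t}w$.
- If $b=o$, all actions in $A$ are available.

(c) The state $*$ is absorbing, with one action for each player. All payoffs not specified above are zero.

The space $X$ is countable and locally compact. The sets $A(x)$ are closed, since only finitely many bonds have a given maturity. The mapping $A(\cdot)$ is constant on each $\{t\}\times\mathcal F$. At $(t,o)$, the only non-isolated point of $\{t\}\times\bar D$, its value is all of $A$. Thus (C1) holds.

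If $F_i\to F$, then the membership of each fixed bond in $F_i$ eventually agrees with its membership in $F$. Every neighborhood of $o$ contains all but finitely many bonds. It follows that $F\mapsto F\cup\{o\}$ is continuous, which gives (C2). The transitions are weakly continuous. The payoff is continuous, because it depends only on the state and is nonzero only at finitely many isolated points of each summand. Finally, (M) holds with $\omega\equiv1$ and $\alpha=d=1$.

**Example 2** (Finite action sets) Give the state set of Example 1 the discrete topology, and take its product with $\Xi$. At every stage the second coordinate $(\xi_0,\xi_1,\dots)$ is replaced by $(\xi_1,\xi_2,\dots)$. The rules for the first coordinate are those of Example 1, with two restrictions on player 1.

- At $(t,o)$ she must close.
- At $(t,(w,n))$ with $n>t$, she may either wait or choose an action $(w/w',F)$ such that $w'\ge w$, $(w',n)\in F$, and no maturity in $F$ exceeds $\xi_0$.

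Only countably many actions occur, and we give them the discrete topology. All action sets are finite. The action sets and the payoff are locally constant, and the shift on $\Xi$ is continuous. Hence (C1), (C2), (W) and (M) hold, again with $\omega\equiv1$. We suppress the second coordinate when it plays no role.

**Lemma 3** *In both examples,*
$$V(t,b)=-\beta^{-t}w(b),\qquad V(t,F)=-\beta^{-t}\max_{b\in F\cup\{o\}}w(b),\qquad V(*)=0.\tag{2}$$
*For each initial state, player 2 has a pure stationary strategy that is optimal from that state.*

*Proof* Suppose the initial state carries the date $t$. Redemption of a bond with face value $w$ then contributes $-\beta^{-t}w$ to the discounted payoff, whenever it takes place. Player 1 guarantees the amounts in (2) by waiting whenever player 2 holds an immature bond, and closing otherwise.

Let $n$ be the maturity of the initial bond, or of a bond of largest face value in the initial menu. If there is no such bond, the claim follows from $u\le0$. Let player 2 always choose the bond of largest face value among those with maturity $n$, and $o$ if there is none. By (b), such a bond is present in every menu that is reached. Its face value, counted as zero after a default, is a submartingale. The bond is redeemed or defaults within a bounded number of stages. Thus player 2 also guarantees (2). □

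In particular, $V$ is finite in both games. It is continuous in Example 2 and discontinuous in Example 1.

For a strategy with memory $(M_t)$ in either game, define
$$m_t(v)=\sup\{M_t(x):s(x)\le v\}\quad(v\ge1),\qquad \ell_t=\liminf_{v\to\infty}\frac{m_t(v)}{\ln v}\in[0,\infty].$$
The lower bound reads as follows.

**Theorem 1** *In the game of Example 1 or Example 2, let $\gamma$ be a strategy with memory $(M_t)$ such that*
$$\sum_{t=0}^\infty\frac1{1+\ell_t}=\infty.\tag{3}$$
*Then for every $L\in N$ and $\varepsilon>0$ there are an initial state $x$ and a pure strategy $\pi$ of player 1 with*
$$V(x)=-L\qquad\text{and}\qquad J(x,\pi,\gamma)\ge-\varepsilon.$$

Condition (3) holds, for instance, if at infinitely many stages $M_t$ is bounded, or merely $m_t(v)=o(\ln v)$. No uniformity in $t$ is required, and the memory may be infinite at all other stages.

*Proof* Steps 1–5 treat Example 1, and Step 6 gives the changes for Example 2. By (3), there are stages $1\le t_1<t_2<\cdots$ of the same parity such that $\ell_{t_i}<\infty$ and the numbers
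$$\delta_i=\frac1{4(1+\ell_{t_i})}\in(0,1/4]$$
have an infinite sum. The play will start at date zero, so that dates and stages coincide. *Round $i$* will consist of player 1's move at stage $t_i-1$ and player 2's choice at stage $t_i$.

*Step 1: Face values.* Put $\bar w_0=L$ and suppose that $\bar w_{i-1}$ has been defined. Choose an integer $w_{i,0}\ge\bar w_{i-1}$ such that $e^{\delta_i}w+1\le e^{2\delta_i}w$ for all $w\ge w_{i,0}$. By the definition of $\ell_{t_i}$, there is $v_i$ such that
$$\mu_i:=m_{t_i}(v_i)\le\frac{\ln v_i}{4\delta_i}\qquad\text{and}\qquad 1+\beta^{-t_i}w_{i,0}\sqrt{v_i}\le v_i.$$
Define $w_{i,j+1}=\lceil e^{\delta_i}w_{i,j}\rceil$ for $0\le j<\mu_i$, and let $\bar w_i=w_{i,\mu_i}$. Then
$$\mu_i+1\le\bar w_i\le w_{i,0}e^{2\delta_i\mu_i}\le w_{i,0}\sqrt{v_i}.\tag{4}$$

*Step 2: A neglected position.* For integers $n_0<\dots<n_{\mu_i}$ with $n_0\ge\max\{\bar w_i,t_i\}$, let
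$$F_i(n_0,\dots,n_{\mu_i})=\{(w_{i,j},n_j):0\le j\le\mu_i\}.$$
By (4), this is a menu. By (2) and (4), the state $x=(t_i,F_i(n_0,\dots,n_{\mu_i}))$ satisfies $s(x)\le v_i$. Therefore $\gamma$ has at most $\mu_i$ memory states at $x$ at stage $t_i$.

Call position $j$ *neglected* if, in each of these memory states, $\gamma$ chooses $(w_{i,j},n_j)$ with probability at most $1/2$. A memory state can assign probability greater than $1/2$ to at most one of the $\mu_i+1$ positions. Hence a neglected position exists.

Color $\{n_0,\dots,n_{\mu_i}\}$ by the least neglected position. Repeated use of Lemma 1(i) gives infinite sets
$$N=H_0\supset H_1\supset H_2\supset\cdots,\qquad \min H_i\ge\max\{\bar w_i,t_i\}\quad(i\ge1),$$
and positions $j_i\le\mu_i$ such that $j_i$ is neglected whenever $n_0,\dots,n_{\mu_i}\in H_i$.

*Step 3: Maturities.* Let $\rho_i=(1+e^{-\delta_i})/2$. Since $1-\rho_i\ge\delta_i/4$ and $\sum_i\delta_i=\infty$, we can choose $h(i)\ge i$ with
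$$\bar w_{i-1}\prod_{l=i}^{h(i)}\rho_l\le\varepsilon2^{-i}.\tag{5}$$
For $i\le l\le h(i)+1$, let $G(i,l)$ be the set of those $n\in H_{h(i)}$ that have at least $\mu_l+\dots+\mu_{h(i)}$ smaller elements in $H_{h(i)}$. An empty sum is zero. Each $G(i,l)$ is infinite.

*Step 4: The strategy of player 1.* Let $b=(L,\min G(1,1))$. This is a bond, since $\min H_1\ge\bar w_1\ge L$. The initial state is $(0,b)$ if the $t_i$ are odd, and $(0,\{b\})$ if they are even. In either case its value is $-L$.

Player 1 closes if player 2 ever chooses $o$. Otherwise she waits between rounds. She groups consecutive rounds into *runs*, the first of which starts in round 1. She maintains the following property.

(I) Before round $l$ of a run that started in round $i$, we have $l\le h(i)$, and player 2 holds a bond $(w,n)$ with $w\le\bar w_{l-1}$ and $n\in G(i,l)$.

Under (I) we have $n\in H_l$, and so $n\ge t_l$. The bond is thus still immature at stage $t_l-1$. At that stage player 1 forms $n_0<\dots<n_{\mu_l}$ as follows:

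- $n_{j_l}=n$;
- the $j_l$ lower entries are the immediate predecessors of $n$ in $H_{h(i)}$;
- the $\mu_l-j_l$ higher entries are the smallest elements of $G(l+1,l+1)$ that exceed $n$.

The lower entries exist because $n\in G(i,l)$. Together with $n$, they lie in $G(i,l+1)$. All entries lie in $H_l$. Player 1 chooses
$$\big(w/w_{l,j_l},\ F_l(n_0,\dots,n_{\mu_l})\big),\tag{6}$$
which is available since $w\le\bar w_{l-1}\le w_{l,j_l}$.

Suppose there is no default and player 2 chooses position $j$. There are three cases.

- If $j>j_l$, the current run is abandoned and a new one starts in round $l+1$.
- If $j\le j_l$ and $l<h(i)$, the run continues.
- If $j\le j_l$ and $l=h(i)$, the run is *completed*. There are no further rounds, and player 1 waits until the bond matures.

In the first two cases (I) holds for the next round. This defines $\pi$ on the countably many histories that can occur. Elsewhere let her wait if player 2 holds an immature bond, and close otherwise.

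*Step 5: The payoff.* Let $Z_{i,i-1}$ be the face value held when a run starting in round $i$ is entered, and zero if no such run is entered. For $i\le l\le h(i)$, let $Z_{i,l}$ be the face value chosen in round $l$, provided that this round belongs to that run and the chosen position is at most $j_l$. In all other cases put $Z_{i,l}=0$.

If $Z_{i,l-1}=0$, then $Z_{i,l}=0$. Condition on a past in which $Z_{i,l-1}=w>0$. By (6), the menu of round $l$ is reached with probability at most $w/w_{l,j_l}$. Position $j_l$ is neglected in that menu, and every lower position has face value at most $e^{-\delta_l}w_{l,j_l}$. Once the menu is reached, whatever the memory state, the conditional expectation of $Z_{i,l}$ is therefore at most
$$\tfrac12w_{l,j_l}+\tfrac12e^{-\delta_l}w_{l,j_l}=\rho_lw_{l,j_l}.$$
Hence $EZ_{i,l}\le\rho_lEZ_{i,l-1}$. Since $Z_{i,i-1}\le\bar w_{i-1}$, inequality (5) yields $EZ_{i,h(i)}\le\varepsilon2^{-i}$.

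By (I), a bond can be redeemed only after a run has been completed. It is then the bond chosen in the last round of that run. Consequently,
$$-J(x,\pi,\gamma)\le\sum_{i=1}^\infty EZ_{i,h(i)}\le\varepsilon.$$

*Step 6: Example 2.* Step 1 is unchanged. In Step 2, consider the infinite subsets of $H_{i-1}$ whose least element is at least $\max\{\bar w_i,t_i\}$. Enumerate such a set as
$$n_0<\dots<n_{\mu_i}<\xi_0<\xi_1<\cdots,$$
and color it by the least neglected position at the state $((t_i,F_i(n_0,\dots,n_{\mu_i})),\xi)$. This coloring is Borel, because $M_{t_i}$ and the action kernel are Borel. Lemma 1(ii) gives $H_i$ and $j_i$ such that $j_i$ is neglected whenever the whole displayed sequence lies in $H_i$.

With these sets and positions, Steps 3 and 4 define a plan for player 1 that refers only to first coordinates. Up to any given stage, the plan allows only finitely many histories of first coordinates. So there is a finite bound $\bar n_t$ on all maturities occurring in her actions at stages $0,\dots,t$. As the second coordinate of the initial state, choose an increasing sequence $\xi$ with
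$$\xi_t\in H_t,\qquad \xi_t>\bar n_t\qquad(t\in N_0).$$

At stage $t$ the second coordinate is $(\xi_t,\xi_{t+1},\dots)$, so all the actions (6) are available. At stage $t_l$ this sequence lies in $H_{t_l}\subset H_l$, and its terms exceed all maturities in the menu. Thus $j_l$ is neglected in round $l$, and Step 5 applies as it stands. □

**Remark 1** The proof makes no use of the updating rule. Theorem 1 therefore remains true if the memory state is recomputed at every stage from the entire history. Also, at most one player has a choice in any state, so the theorem applies equally to nature's strategies in the maxmin control model of [6, Sect. 3].

**Remark 2** The closest earlier lower bound known to us is [8, Theorem 2]. There a clock and a fixed finite private memory are worthless in a countable reachability game with infinite branching. In that game stationary strategies fail even from a fixed initial state, which the truncation argument of [6] rules out under our assumptions. Theorem 1 holds in spite of these assumptions. It also covers memory that grows arbitrarily fast with the stage, and memory that is unbounded at every stage. Ramsey's theorem was used against a clock with finite memory by Bose et al. [2] in deterministic total-payoff games. The use of the Galvin–Prikry theorem along the shift on $\Xi$ goes back to Kechris, Solecki and Todorcevic [7].

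## 5 Strategies with Logarithmic Memory

We return to a general game. We first rewrite player 2's problem as the maximization of a nonnegative reward. Put $W=d\omega/(1-\alpha\beta)$ and
$$r(x,a,b)=W(x)-u(x,a,b)-\beta\int_XW(y)q(dy|x,a,b).$$
By (M), $r\ge0$. Write $r_t=r(x_t,a_t,b_t)$. Since $\beta^nEW(x_n)\le(\alpha\beta)^nW(x)\to0$, telescoping gives
$$J(x,\pi,\gamma)=W(x)-E_x^{\pi\gamma}\sum_{t=0}^\infty\beta^tr_t.\tag{7}$$
Let $U_k=W-V_k$ and $U=W-V$. From $-k\le u_k\le d\omega$ we obtain
$$U_k\uparrow U,\qquad 0\le U_k\le C_k\omega,\qquad\text{where } C_k=\frac d{1-\alpha\beta}+\frac k{1-\beta}.\tag{8}$$

Fix $\varepsilon>0$, put $\eta=\varepsilon(1-\beta)/4$, and take the strategies $g_k$ of Lemma 2 for this $\eta$. The strategies constructed below use $g_{k_t}(\cdot|x_t)$ at stage $t$, where $k_t$ is a Borel function of $(x_0,\dots,x_t)$. Given such a strategy $\gamma$, an initial state $x$ and a strategy $\pi$, let $E_t$ denote conditional expectation given the history up to $x_t$. Define
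$$Y_t=U_{k_t}(x_t),\qquad \tilde r_t=r_t+2\eta,\qquad S_t=E_t\sum_{n=t}^\infty\beta^{n-t}\tilde r_n\in[0,\infty].$$
Relations between random variables are meant almost surely. We also put $\eta_j=\eta(1-2^{-j})$ for $j\in N_0$.

**Lemma 4** *For every $t$,*
$$Y_t\le E_t\big[r_t+\eta+\beta U_{k_t}(x_{t+1})\big].\tag{9}$$
*If $S_0\ge Y_0-\eta$, then $J(x,\pi,\gamma)\le V_{k_0}(x)+3\varepsilon/4$.*

*Proof* Inequality (9) follows from (1) and $u\le u_k$. By (7),
$$J(x,\pi,\gamma)=W(x)-S_0+\frac{2\eta}{1-\beta}\le V_{k_0}(x)+\eta+\frac\varepsilon2.\qquad\square$$

The next result matches Theorem 1.

**Theorem 2** *Assume (C1), (C2), (W) and (M). Let $c_t>0$ and $\sum_t1/c_t<\infty$. For every $\varepsilon>0$, player 2 has an $\varepsilon$-optimal strategy with memory*
$$M_t(x)=\big\lceil c_t\ln(1+s(x))\big\rceil,$$
*where $M_t(x)=\infty$ if $V(x)=-\infty$. The memory is updated deterministically.*

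*Proof* The strategy will eventually store $Y_t$ only up to a small relative error. Since the total error must be small in absolute terms, a preliminary phase delays this rounding until the grid is fine enough.

*Step 1: The strategy.* For $y\ge0$ let $z(y)=\lceil\ln(e+y/\eta)\rceil$. Then $z(y)\ge1$ and $y\le\eta e^{z(y)}$. Since $U$ is at most a constant multiple of $s$, and $s\ge1$, there is $C>0$ such that
$$z(U(x))\le C\ln(1+s(x))\qquad\text{whenever }V(x)>-\infty.$$
Put $\delta_t=2C/c_t$ and $\Delta_t=\sum_{n\ge t}\delta_n$. Choose $T$ such that $\delta_t\le1/3$ for all $t\ge T$.

If $V(x)>-\infty$, let $\kappa(x)$ be the least $k$ with $V_k(x)\le V(x)+\eta$. Otherwise let it be the least $k$ with $V_k(x)<-1/\varepsilon-\varepsilon$. Set $k_0=\kappa(x_0)$.

At a stage $t\ge1$ of the *first phase*, let $k_t=\kappa(x_t)$ if $V(x_t)>-\infty$, and $k_t=k_{t-1}$ otherwise. From stage $T$ on, player 2 also keeps the counter
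$$z_t=\min_{T\le n\le t}z(Y_n).$$
The last stage of the first phase is
$$\tau=\min\{t\ge T:\Delta_{t+1}\le(2e)^{-z_t}\}.$$
It is finite because $z_t$ does not increase and $\Delta_t\to0$.

At a stage $t>\tau$, round $U_{k_{t-1}}(x_t)$ down to a point $y_t$ of the grid
$$\{0\}\cup\{\eta e^{j\delta_t}:j\in N_0\}.$$
Let $k_t$ be the least $k$ with $U_k(x_t)\ge y_t$. In this *second phase*,
$$k_t\le k_{t-1}\qquad\text{and}\qquad Y_t\ge e^{-\delta_t}U_{k_{t-1}}(x_t)-\eta.\tag{10}$$

*Step 2: The size of the memory.* If $V(x_t)=-\infty$, store the phase, $k_t$ and, when it is in use, $z_t$. There are countably many possibilities.

Let $V(x_t)>-\infty$ and $\bar z=z(U(x_t))$. Before stage $T$ one memory state is enough. Later, it suffices to store $z_t\le\bar z$ in the first phase, and the number of the grid point $y_t\le U(x_t)$ in the second. The total number of possibilities is at most
$$\bar z+\Big(2+\frac{\bar z}{\delta_t}\Big)\le\frac{2\bar z}{\delta_t}\le c_t\ln(1+s(x_t)).$$
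Numbering first the counter values and then the grid points gives Borel rules with the required memory.

*Step 3: The second phase.* For $n\ge\tau$, inequalities (9) and (10) give
$$e^{-\delta_{n+1}}Y_n\le E_n[\tilde r_n+\beta Y_{n+1}].$$
Since $\tilde r_n\ge0$, it follows that
$$e^{-\Delta_{n+1}}Y_n\le E_n\big[\tilde r_n+\beta e^{-\Delta_{n+2}}Y_{n+1}\big].$$
On $\{\tau\le t\}$ we have $k_n\le k_t$ for all $n\ge t$. By (8) and (M),
$$\beta^{n-t}E_tY_n\le C_{k_t}(\alpha\beta)^{n-t}\omega(x_t)\to0.$$
Iteration therefore yields
$$S_t\ge e^{-\Delta_{t+1}}Y_t\ge(1-\Delta_{t+1})Y_t\qquad\text{on }\{\tau\le t\}.\tag{11}$$

*Step 4: The first phase.* For $n<\tau$ we have $U_{k_n}(x_{n+1})\le Y_{n+1}+\eta$. Hence (9) gives
$$Y_n\le E_n[\tilde r_n+\beta Y_{n+1}]\qquad\text{on }\{n<\tau\}.\tag{12}$$
We prove by induction on $j\ge1$ that, for all $t\ge T$,
$$S_t\ge Y_t-\eta_j\qquad\text{on }\{t\le\tau,\ z_t=z(Y_t)=j\}.\tag{13}$$

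On this event, let $\theta$ be the first $n\ge t$ such that $z_n<j$ or $n=\tau$. It is bounded by any $n\ge t$ with $\Delta_{n+1}\le(2e)^{-j}$. If $z_\theta<j$, then $z_\theta=z(Y_\theta)$, and the induction hypothesis gives $S_\theta\ge Y_\theta-\eta_{j-1}$. This case cannot occur for $j=1$. If $z_\theta=j$, then $\theta=\tau$, and (11) gives $S_\theta\ge(1-(2e)^{-j})Y_\theta$. In both cases,
$$S_\theta+\eta_{j-1}\ge(1-(2e)^{-j})Y_\theta.$$
Using $\tilde r_n\ge0$ and iterating (12) up to $\theta$, we obtain
$$\begin{aligned}
S_t+\eta_{j-1}&\ge E_t\Big[\sum_{n=t}^{\theta-1}\beta^{n-t}\tilde r_n+\beta^{\theta-t}(S_\theta+\eta_{j-1})\Big]\\
&\ge(1-(2e)^{-j})Y_t\ \ge\ Y_t-\eta2^{-j}.
\end{aligned}$$
The last inequality uses $Y_t\le\eta e^j$. This proves (13).

At $t=T$ the event in (13) holds for some $j$, so $S_T\ge Y_T-\eta$. Iterating (12) from $0$ to $T$ gives $S_0\ge Y_0-\eta$. Lemma 4 and the choice of $\kappa$ complete the proof. □

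Call a formula for $M_t(x)$ *sufficient* if, in every game satisfying (C1), (C2), (W) and (M), player 2 has an $\varepsilon$-optimal strategy with this memory for every $\varepsilon>0$. In the formulas below, $M_t(x)=\infty$ when $s(x)=\infty$.

**Corollary 1**

(i) *Let $f:[1,\infty)\to(0,\infty)$ be nondecreasing. The memory $\lceil c_tf(s(x))\rceil$ is sufficient for some positive sequence $(c_t)$ if and only if*
$$\liminf_{v\to\infty}\frac{f(v)}{\ln v}>0.$$

(ii) *For a positive sequence $(c_t)$, the memory $\lceil c_t\ln(1+s(x))\rceil$ is sufficient if and only if $\sum_t1/c_t<\infty$.*

*Either of Examples 1 and 2 witnesses all the negative assertions.*

*Proof* (i) If the lower limit is positive, then $f(v)\ge c\ln(1+v)$ for some $c>0$ and all $v\ge1$. By Theorem 2, $c_t=(t+1)^2$ will do. If the lower limit is zero, then $\ell_t=0$ for every $t$ and every choice of $(c_t)$. Theorem 1 with $L=1$ and $\varepsilon=1/3$ shows that no strategy with this memory is $1/3$-optimal.

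(ii) Sufficiency is Theorem 2. Conversely, $\ell_t\le c_t$, and $\sum_t1/c_t=\infty$ implies $\sum_t1/(1+c_t)=\infty$. So Theorem 1 applies. □

## 6 Locally Compact Games with a Continuous Value

Example 1 has a locally compact state space, and Example 2 has a continuous value. In both, $B(\cdot)$ is continuous and compact-valued. We finish by showing that no such example has all these properties together.

**Theorem 3** *In addition to (C1), (C2), (W) and (M), assume that $X$ is locally compact, that $B(\cdot)$ is continuous and compact-valued, and that $V$ is finite and continuous. Then for every $\varepsilon>0$, player 2 has an $\varepsilon$-optimal strategy with two memory states whose rules do not depend on the stage.*

*Proof* We keep the notation introduced before Lemma 4. Let $\phi$ be upper semicontinuous with $0\le\phi\le c\omega$ for some constant $c$, and put
$$Q\phi(x)=\sup_{a\in A(x),\,b\in B(x)}\int_X\phi(y)q(dy|x,a,b).$$
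The function $c\omega-\phi$ is nonnegative and lower semicontinuous, so (W) and (M) show that the integral above is upper semicontinuous on $K$. By the maximum theorem [1], $Q\phi$ is upper semicontinuous. Moreover, $0\le Q\phi\le c\alpha\omega$ and $E_t\phi(x_{t+n})\le Q^n\phi(x_t)$.

If such functions $\phi_i$ decrease to zero, then so do $Q\phi_i$, by dominated convergence and Dini's theorem on $A(x)\times B(x)$. Hence $Q^n\phi_i\downarrow0$ uniformly on compact sets, for each $n$. By local compactness, there are continuous functions $f_i:X\to[0,1]$ that decrease to zero, each equal to one outside a compact set.

We construct compact sets $X_1\subset X_2\subset\cdots$. Given $X_j$, Dini's theorem provides $k(j)$ with $U_{k(j)}\ge U-\eta$ on $X_j$. Choose first $n(j)\ge1$ and then $i$ so that
$$C_{k(j)}\Big[(\alpha\beta)^{n(j)}\omega+\sum_{n=1}^{n(j)}Q^n(f_i\omega)\Big]\le\eta2^{-j}\qquad\text{on }X_j.\tag{14}$$
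Take $X_{j+1}\supset X_j$ such that $f_i=1$ outside $X_{j+1}$. Since $X$ is $\sigma$-compact, we can also arrange that the sets $X_j$ cover $X$.

Let $\lambda(x)=\min\{j:x\in X_j\}$. Define $j_0=\lambda(x_0)$ and
$$j_{t+1}=\begin{cases}j_t&\text{if }\lambda(x_{t+1})=j_t+1,\\ \lambda(x_{t+1})&\text{otherwise.}\end{cases}$$
Player 2 uses the index $k_t=k(j_t)$. He needs to store only $\lambda(x_t)-j_t\in\{0,1\}$.

We show by induction on $j$ that, for all $t$,
$$S_t\ge Y_t-\eta_j\qquad\text{on }\{j_t=\lambda(x_t)=j\}.\tag{15}$$
On this event let $\theta$ be the smaller of $t+n(j)$ and the first $n>t$ with $j_n\ne j$. By (9),
$$Y_t\le E_t\Big[\sum_{n=t}^{\theta-1}\beta^{n-t}(r_n+\eta)+\beta^{\theta-t}U_{k(j)}(x_\theta)\Big].\tag{16}$$
If $j_\theta<j$, which is impossible for $j=1$, then $j_\theta=\lambda(x_\theta)$. The induction hypothesis gives
$$U_{k(j)}(x_\theta)\le U(x_\theta)\le Y_\theta+\eta\le S_\theta+\eta_{j-1}+\eta.$$
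If $j_\theta\ge j$, then either $\theta=t+n(j)$ or $x_\theta\notin X_{j+1}$. By (8) and (14), this case contributes at most $\eta2^{-j}$ to the expectation of the last term in (16).

Since $\theta>t$, replacing $r_n+\eta$ by $\tilde r_n$ in (16) absorbs the extra $\eta$ of the first case. Thus $Y_t\le S_t+\eta_{j-1}+\eta2^{-j}$, which is (15). At $t=0$ we obtain $S_0\ge Y_0-\eta$. As $V_{k_0}(x_0)\le V(x_0)+\eta$, Lemma 4 finishes the proof. □

**Remark 3** The idea of covering the state space by growing layers and using one bit to pass between them is taken from [8, Theorem 6], where it is applied to countable reachability games with finite action sets. Theorem 3 covers, in particular, every game in our class with countably many states, finite action sets and a finite value, since one may then use discrete topologies. Thus the countable state space of Example 1 and the finite action sets of Example 2 cannot be combined in a counterexample with finite value.
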